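# SketchedPrivateML: Private Coded Training of Norm-Bounded Models to Inverse-Polynomial Accuracy with O(K+T) Workers

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many workers does it take to train a non-polynomial model with perfect privacy? CodedPrivateML replaces the sigmoid by a polynomial of degree $r$, and needs about $2r(K+T)$ workers for $K$-fold parallelization and privacy against $T$ colluding workers. We introduce SketchedPrivateML, which divides this degree by the logarithm of the dimension $d$. For logistic regression with bounded sample and weight norms, $O(K+T)$ workers then reach any fixed inverse-polynomial accuracy $d^{-c}$. Each iteration takes one round, with messages of $O(d)$ symbols. The same number of workers suffices for the gradients of deep networks with fixed depth, analytic activations and norm-bounded weights. For entire activations and losses, at the price of longer messages, the number of workers is independent of the depth once $d$ is large enough. For linearly masked protocols with $K\le T$, we prove that our trade-off for logistic regression is optimal up to a constant factor at high accuracy.

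## I. Introduction

Coded computing lets a data owner train a model on machines that it does not trust. In CodedPrivateML, So, Güler and Avestimehr [1] give each of $N$ workers a coded matrix that is $1/K$ of the size of the dataset. Any $T$ workers together learn nothing. The workers never talk to each other, and the number of symbols exchanged per iteration does not grow with the number of samples.

These properties are available only for polynomial computations. A degree-$r$ approximation of the sigmoid requires

$$N\ge(2r+1)(K+T-1)+1, \tag{1}$$

and the convergence proof in [1] takes $r$ arbitrarily large. A fixed cluster therefore has a fixed error floor. For neural networks, which [1] proposes as a future direction, the degree grows exponentially with the depth. This leads to the question of this paper: *Can $O(K+T)$ workers privately compute accurate gradients of the true model, in one round and with short messages?*

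We answer it affirmatively for norm-bounded models and inverse-polynomial accuracy. Our protocol, SketchedPrivateML, appends a random sketch of at most $P$ numbers to every sample. For samples in the unit ball, gradient error $\epsilon$, and $P$ above a polylogarithmic threshold whose constants depend on the model, we obtain three results.

1. For logistic regression with weight norm at most $B$, the factor $2r+1$ in (1) becomes $O(1+r/\log P)$, where $r=O(B\log(B/\epsilon))$. For fixed $B$, $P=d$ and $\epsilon=d^{-c}$, this is a constant.
2. For networks with fixed depth, analytic activations and loss, and bounded incoming weights ($\ell_2$ norm in the first layer, $\ell_1$ norm afterwards), the factor is $O(1+\log(1/\epsilon)/\log P)$. If the activation and loss are entire, as with GELU and the squared loss, a variant with longer messages makes the implied constant absolute.
3. For logistic regression at high accuracy, any protocol that applies an exact linear masking scheme to $U$ arbitrary features of the weights needs $\Omega(T\log(1/\epsilon)/\log U)$ workers. If the weights are processed coordinate by coordinate, as in [1], it needs $\Omega(T\log(1/\epsilon))$.

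The protocol rests on the following observation. Random sketches estimate a nonlinear function by a *bilinear* form, but only with the Monte Carlo error $P^{-1/2}$. If the function satisfies a low-degree equation, the workers can also compute, in coded form, how far the estimate is from satisfying that equation. Correcting by this residual multiplies the error by another power of $P^{-1}$, while adding only a constant to the degree. A polynomial of degree $O(D)$ thus has error $P^{-\Omega(D)}$, whereas direct approximation of the sigmoid gives $2^{-\Theta(D)}$.

### A. Other related works

The closest work is [1]. It builds on Lagrange coded computing [2], whose encoding is packed secret sharing [3]. Harmonic coding [4] and generalized Lagrange codes [5] improve the trade-offs for a given polynomial, but their cost still grows with its degree. For exact multiplication of independently shared secrets, this growth is unavoidable [6]. It can be bypassed through interaction among the workers [7], [8], through computational assumptions [9], or by allowing some leakage [10].

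Nonlinear encoding has reduced the number of servers before. Beaver et al. [11] save a logarithmic factor for general Boolean functions by encoding blocks of bits. Such blocks do not lower the degree of $(\mathbf x\cdot\mathbf w)^r$ when $r\ll d/\log d$. Information-theoretic distributed point functions [12] handle arbitrary functions with a constant number of servers. The recent construction in [13] has keys of size $2^{O(\log^3 n)}$ for $n$-bit inputs, with evaluation time $2^{O(n)}$ and privacy against one server. We require shares and worker computation that are linear in $d$, and privacy against a constant fraction of the workers.

Our tools are known. We use random features for polynomial kernels [14]–[16], reciprocal iterations of the kind used in secure arithmetic [17], independent copies for unbiasedness [18], [1], and randomized rounding to reuse a seed across adaptive queries [19]. Kernel approximations of $\ell_1$-bounded networks appear in [20]. For networks we also use hyperplane hashing [21], the generalized jackknife [22], analytic continuation as in [23], and contour quadrature [24]. To our knowledge, using corrected sketches to lower a recovery threshold is new.

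## II. System Model

The dataset consists of $m$ samples $\mathbf x_i\in\mathbb R^d$ with $\|\mathbf x_i\|_2\le1$, and labels $y_i\in\{0,1\}$. Logistic regression minimizes the cross entropy $C(\mathbf w)$, whose gradient is

$$\nabla C(\mathbf w)=\frac1m\sum_{i=1}^m\mathbf x_i\big(s(\mathbf x_i\cdot\mathbf w)-y_i\big),\qquad s(z)=\frac1{1+e^{-z}}.$$

We minimize over $\mathcal W=\{\mathbf w:\|\mathbf w\|_2\le B\}$, where $B\ge1$. The analysis in [1] also assumes bounded weights.

A master encodes the dataset once and distributes it to $N$ semi-honest workers. In each iteration it sends one message to each worker and receives one reply. The master computes over the reals and the workers over a prime field $\mathbb F_p$. We take $K,T\ge1$ and assume that $K$ divides $m$.

A protocol is *$T$-private* if the distribution of everything received by any $T$ workers does not depend on the dataset. It is *$\epsilon$-accurate* if, for every fixed dataset and admissible $\mathbf w$, the decoded gradient $\hat{\mathbf g}$ satisfies

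$$\Pr\big[\|\hat{\mathbf g}-\nabla C(\mathbf w)\|_\infty\le\epsilon\big]\ge1-\epsilon .$$

Its *recovery threshold* is the number of replies needed for decoding. Throughout, $0<\epsilon\le1/2$.

## III. The SketchedPrivateML Protocol

The protocol has four stages: quantization and sketching, encoding, gradient computation, and decoding. Put $r=\lceil B\ln(8B/\epsilon)\rceil$ and choose a sketch budget $P\ge(3r)^4$. The remaining parameters are

$$b=\lfloor\sqrt P\rfloor,\qquad D=\Big\lceil\frac{7r}{\ln(b/8)}\Big\rceil,\qquad\Delta=4D-1,\qquad\ell=\Big\lceil\log_2\frac{12P\sqrt d}{\epsilon}\Big\rceil .$$

Let $p$ be the least prime above $\max\{4m2^{\ell(\Delta+1)},N+K\}$. Since $r\ge3$, we have $b\ge81$ and $\ln(b/8)\ge\max\{2,\frac15\ln P\}$. Hence

$$D\le4r,\qquad Drb\le P,\qquad\Delta\le3+140\,r/\ln P. \tag{2}$$

### A. Quantization and Sketching

The master rounds $\mathbf x_i$ and $\mathbf w/B$ toward zero to multiples of $2^{-\ell}$. The results $\bar{\mathbf x}_i$ and $\bar{\mathbf w}$ have norm at most one.

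A *tensor sketch* of order $j$ [15] is defined by independent, uniformly random maps $h_1,\dots,h_j:[d]\to\mathbb Z_b$ and $\varsigma_1,\dots,\varsigma_j:[d]\to\{\pm1\}$. It sends $\mathbf x$ to the coefficient vector of

$$\prod_{k=1}^j\Big(\sum_{u=1}^d\varsigma_k(u)\,x_u\,X^{h_k(u)}\Big)\bmod(X^b-1).$$

The master draws independent sketches $\mathsf S_{a,j}$ of order $j$, for $a\in[D]$ and $j\in[r]$, once for the whole training. It rounds every entry of $\mathsf S_{a,j}(\bar{\mathbf x}_i)$ and $\mathsf S_{a,j}(\bar{\mathbf w})$ to an adjacent multiple of $2^{-\ell}$, independently and without bias. Call the results $\boldsymbol\phi_{i,a,j}$ and $\boldsymbol\psi_{a,j}$. The *records* of a sample and of the model are

$$\boldsymbol\phi_i=\big(\bar{\mathbf x}_i,y_i,(\boldsymbol\phi_{i,a,j})_{a,j}\big),\qquad\boldsymbol\psi=\big(\bar{\mathbf w},(\boldsymbol\psi_{a,j})_{a,j}\big).$$

They are mapped into the field by the ring homomorphism $\mathbb Z[1/2]\to\mathbb F_p$.

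### B. Encoding the Dataset and the Model

Fix distinct $\beta_1,\dots,\beta_K,\alpha_1,\dots,\alpha_N\in\mathbb F_p$. Arrange the sample records into $K$ matrices $\boldsymbol\Phi_1,\dots,\boldsymbol\Phi_K$ with $m/K$ rows each. Following [2], [3], the master forms

$$
\mathbf u(z)=\sum_{k=1}^K\boldsymbol\Phi_k\prod_{k'\ne k}\frac{z-\beta_{k'}}{\beta_k-\beta_{k'}}+\mathbf R(z)\prod_{k=1}^K(z-\beta_k),\qquad
\mathbf v(z)=\boldsymbol\psi+\mathbf V(z)\prod_{k=1}^K(z-\beta_k), \tag{3}
$$

where $\mathbf R$ and $\mathbf V$ are uniformly random polynomials of degree less than $T$. Worker $j$ stores $\mathbf u(\alpha_j)$. In each iteration it receives $\mathbf v(\alpha_j)$, computed from the current model and a fresh $\mathbf V$.

### C. Residual Correction and Gradient Computation

Truncate the Chebyshev series of $z\mapsto s(Bz)$ at degree $r$. Round its monomial coefficients toward zero to multiples of $2^{-\ell}$, and call the result $f(z)=\sum_{j\le r}f_jz^j$.

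For sample $i$, let $z_i=\bar{\mathbf x}_i\cdot\bar{\mathbf w}$. The powers of $z_i$ are the coefficients of $1/(1-z_it)$, where $t$ is a formal variable. The sketches give $D$ estimates of this series, each with a computable residual:

$$Y_a(t)=1+\sum_{j=1}^r(\boldsymbol\phi_{i,a,j}\cdot\boldsymbol\psi_{a,j})\,t^j,\qquad E_a(t)=1-(1-z_it)Y_a(t).$$

Writing $[t^j]$ for the coefficient of $t^j$, define

$$\hat s_i=\sum_{j=0}^rf_j\,[t^j]\big(Y_1+E_1Y_2+\dots+E_1\cdots E_{D-1}Y_D\big),\qquad g(\boldsymbol\phi_i,\boldsymbol\psi)=\bar{\mathbf x}_i(\hat s_i-y_i). \tag{4}$$

In the entries of the records, each coefficient of $Y_a$ has degree at most two, and each coefficient of $E_a$ has degree at most four. Thus $g$ is a public polynomial map of degree at most $\Delta$. Worker $j$ evaluates $g$ on every row of $\mathbf u(\alpha_j)$ together with $\mathbf v(\alpha_j)$, and returns the sum.

### D. Decoding the Gradient and Model Update

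The replies are evaluations of one vector-valued polynomial of degree at most $\Delta(K+T-1)$. The master interpolates it from any $\Delta(K+T-1)+1$ replies. Adding its values at $\beta_1,\dots,\beta_K$ gives $\sum_ig(\boldsymbol\phi_i,\boldsymbol\psi)$ over $\mathbb F_p$. To obtain $\hat{\mathbf g}$, the master multiplies by $2^{\ell(\Delta+1)}$, lifts to integers in $(-p/2,p/2)$, and divides by $m2^{\ell(\Delta+1)}$.

Starting from $\mathbf w^{(0)}=\mathbf 0$, the model is updated by

$$\mathbf w^{(t+1)}=\operatorname{Proj}_{\mathcal W}\Big(\mathbf w^{(t)}-4\tau\big\lfloor\hat{\mathbf g}^{(t)}/\tau+\boldsymbol\zeta^{(t)}\big\rfloor\Big), \tag{5}$$

where the $\boldsymbol\zeta^{(t)}$ are independent and uniform on $[0,1)^d$. This is projected gradient descent with step size $4$, with the gradient rounded stochastically to a grid of width $\tau$. The rounding lets one set of sketches serve every iteration.

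## IV. Theoretical Results

Our first lemma shows that the errors of the $D$ sketches multiply.

**Lemma 1.** *For every fixed sample and $\mathbf w\in\mathcal W$, the estimate in (4), evaluated over the reals, satisfies:*

- *(Unbiasedness) $\mathbb E[\hat s_i]=f(z_i)$.*
- *(Variance bound) $\operatorname{Var}[\hat s_i]\le\frac49\big(\sum_j|f_j|2^j\big)^2(8/b)^D$.*

*Proof.* See Appendix A. ∎

The main result for logistic regression is the following.

**Theorem 1.** *Suppose that $\|\mathbf x_i\|_2\le1$ and $\|\mathbf w\|_2\le B$. Let $r=\lceil B\ln(8B/\epsilon)\rceil$ and $P\ge(3r)^4$. SketchedPrivateML has recovery threshold $\Delta(K+T-1)+1$, where*

$$\Delta\le3+\frac{140\,r}{\ln P}.$$

*With at least this many workers, it guarantees:*

- *(Accuracy) The protocol is $\epsilon$-accurate.*
- *(Convergence) With probability at least $1-J\epsilon(1+d/\tau)$, its first $J$ iterates equal those of (5) run with exact gradients and the same $\boldsymbol\zeta^{(t)}$, and*
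$$C\Big(\frac1J\sum_{t=1}^J\mathbf w^{(t)}\Big)-\min_{\mathcal W}C\le\frac{B^2}{8J}+2B\tau\sqrt d .$$
- *(Privacy) The protocol is $T$-private for any number of iterations.*

*Proof.* See Appendix B. ∎

**Remark 1.** Fix $c\ge1$ and let $\gamma=d^{-c}$. Take $J=\lceil B^2/\gamma\rceil$, $\tau=\gamma/(4B\sqrt d)$ and $\epsilon=\gamma/(J(1+d/\tau))$. If $B\le d^{1/5}$ and $d$ is large, we may choose $P=d$. Then $O(cB(K+T))$ workers minimize the true logistic loss to within $d^{-c}$, with probability at least $1-d^{-c}$. Each worker stores $O(md/K)$ symbols and performs $O(md/K)$ field operations per iteration. Up to constants, these are the counts of [1] with a *degree-one* approximation.

**Remark 2.** Lemma 1 holds for every polynomial $f$ of degree at most $r$. The degree reduction therefore applies to other generalized linear models as well.

### A. Deep Networks

Consider a network with $L$ layers, $n$ neurons, $S$ weights and one output $z^L$:

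$$z^1_v=\mathbf w_v\cdot\mathbf x,\qquad h^l_v=\sigma(z^l_v),\qquad z^{l+1}_v=\sum_{v'}W^{l+1}_{vv'}h^l_{v'} .$$

The weights are *admissible* if $\|\mathbf w_v\|_2\le B$ and $\sum_{v'}|W^l_{vv'}|\le B$ for all $v$ and $l$. The widths are arbitrary. The cost $C$ is the average of $\Psi(z^L)-yz^L$ over the dataset. Taking $\Psi(z)=\ln(1+e^z)$ gives the cross entropy, and $\Psi(z)=z^2/2$ gives the squared loss up to a constant.

**Theorem 2.** *Let $\sigma$ and $\Psi$ be real analytic on $\mathbb R$. There are $\kappa\ge1$ and $P_0$, depending only on $(L,B,\sigma,\Psi)$, such that the following holds whenever $P\ge P_0\ln^6(mndP/\epsilon)$. Put*

$$\Theta=1+\frac{\log(1/\epsilon)}{\log P}.$$

*For samples in the unit ball and admissible weights, there are two $T$-private, $\epsilon$-accurate protocols with recovery threshold $\Delta(K+T-1)+1$:*

*(a) one with $\Delta=O(\kappa L\Theta)$, in which each worker receives $O(S+nP)$ symbols per iteration;*

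*(b) one with $\Delta=O(\kappa\Theta)$, in which each worker receives $O(S+n^2P)$ symbols per iteration.*

*In both, each worker stores at most $m(d+P+1)/K$ symbols and replies with $S$ symbols. The implied constants are absolute. If $\sigma$ and $\Psi$ are entire, then $\kappa=1$.*

*Proof.* See Appendix C. ∎

**Remark 3.** Fix the network class, and let $m$, $n$ and $1/\epsilon$ be polynomial in $d$. If every neuron has at least $d$ inputs, (a) with $P=d$ uses $O(K+T)$ workers and messages proportional to the model size. For entire $\sigma$ and $\Psi$, the threshold in (b) does not depend on $L$, $B$ or the activation. In comparison, direct Lagrange coding has a threshold exponential in $L$ even for $\sigma(z)=z^2$. The dependence on the depth has moved into $P_0$, which can grow very quickly with $L$.

### B. A Matching Lower Bound

We call a protocol *linearly masked of size $U$* if each iteration has the following form, over a prime field with $p\le2^U$. All the maps may depend on a random seed that is independent of the dataset and the weights.

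1. The master computes $\boldsymbol\psi(\mathbf w)\in\mathbb F_p^U$ by an arbitrary map that does not depend on the dataset. It sends $\mathbf E_j\boldsymbol\psi+\mathbf F_j\boldsymbol\rho$ to worker $j$, where $\mathbf E_j,\mathbf F_j$ are matrices and $\boldsymbol\rho$ is a fresh uniform vector. The messages of any $T$ workers have the same distribution for all $\boldsymbol\psi\in\mathbb F_p^U$.
2. Worker $j$ applies a function $A_j$, with values in $\mathbb F_p^U$, to its message. This function may depend arbitrarily on the whole dataset.
3. For every $\boldsymbol\psi\in\mathbb F_p^U$, the sum of the replies does not depend on $\boldsymbol\rho$. The master computes $\hat{\mathbf g}$ from this sum and $\mathbf w$.

The protocol is *coordinatewise* if each entry of $\boldsymbol\psi(\mathbf w)$ depends on only one entry of $\mathbf w$.

Interpolation coefficients, and short summaries such as $\sum_iy_i\mathbf x_i$, can be absorbed into the $A_j$. Hence CodedPrivateML and SketchedPrivateML are both linearly masked, and the former is coordinatewise. Nonlinear sharing schemes such as [12], [13] are not covered.

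**Theorem 3.** *There are absolute constants $c,c'>0$ with the following property. Let $U\ge2$, $\epsilon\le U^{-c}$, $d\ge\log_2(1/\epsilon)$ and $m\ge\epsilon^{-1/2}$. Every linearly masked protocol of size $U$ that is $\epsilon$-accurate for logistic regression with $B=1$ has*

$$N\ge c'\,T\,\frac{\log(1/\epsilon)}{\log U}.$$

*If it is coordinatewise, then $N\ge c'\,T\log(1/\epsilon)$.*

*Proof.* See Appendix D. ∎

**Remark 4.** Let $B=1$, $K\le T$ and $U=2d$, with $d$ large. Suppose that $e^{-d^{1/5}}\le\epsilon\le(2d)^{-c}$, $m\ge\epsilon^{-1/2}$ and $mT\le2^d$. By Theorems 1 and 3, the least number of workers in a linearly masked protocol of size $U$ is of order $T\log(1/\epsilon)/\log d$. Coordinatewise protocols need a factor $\Omega(\log d)$ more, whatever their workers compute.

### C. Complexity Analysis

Table I counts field symbols and field operations per worker. In our protocols a symbol has $O(\Delta\log(ndP/\epsilon)+\log(mN))$ bits, with $n=1$ for logistic regression.

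**Table I.** Costs per worker, up to constant factors.

| Protocol | Degree $\Delta$ | Storage | Communication per iteration | Computation per iteration |
|---|---|---|---|---|
| [1] | $r$ | $md/K$ | $rd$ | $rmd/K$ |
| Theorem 1 | $1+r/\log P$ | $m(d+P)/K$ | $d+P$ | $m(d+P)/K$ |
| Theorem 2(a) | $\kappa L\Theta$ | $m(d+P)/K$ | $S+nP$ | $\Delta^2m(S+nP)/K$ |
| Theorem 2(b) | $\kappa\Theta$ | $m(d+P)/K$ | $S+n^2P$ | $\Delta^2m(S+n^2P)/K$ |

**Workers.** In (4), the inner products cost $O(d+P)$ operations per row. The products modulo $t^{r+1}$ cost $O(Dr^2)=O(P)$. The counts for networks are derived in Appendix C.

**Master.** Encoding and decoding are as in [1], applied to the longer records. For logistic regression, sketching a vector takes $O(Dr^2(d+P))$ operations by fast convolution. For networks, sketching takes $O(dP)$ operations per sample, once. Preparing the model takes $O(SP)$ operations per iteration in (a) and $O(nSP)$ in (b), where a Taylor coefficient of a fixed function counts as one operation.

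## V. Conclusion and Discussion

Short sketches, corrected through their own residuals, remove a logarithmic factor from the recovery threshold of private coded training. For norm-bounded logistic regression and fixed-depth analytic networks, inverse-polynomial accuracy then needs only $O(K+T)$ workers.

These results are asymptotic. We have not optimized the constants, and we claim no speedup at the sizes tested in [1]. The proofs use both the norm bounds and analyticity, so they do not cover ReLU networks. Theorem 3 concerns linearly masked protocols, and it leaves open the optimal dependence on $B$, and on $K$ when $K\gg T$.

## Appendix

### A. Proof of Lemma 1

Write $\mathbf x,\mathbf w,z$ for $\bar{\mathbf x}_i,\bar{\mathbf w},z_i$. We first recall the variance bound for one sketch $\mathsf S$ of order $j$ [15], [16].

For $u\in[d]^j$, put $x_u=\prod_kx_{u_k}$, $w_u=\prod_kw_{u_k}$, $\varsigma(u)=\prod_k\varsigma_k(u_k)$ and $h(u)=\sum_kh_k(u_k)$. Then

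$$\mathsf S(\mathbf x)\cdot\mathsf S(\mathbf w)-z^j=\sum_{u\ne v}x_uw_v\,\varsigma(u)\varsigma(v)\,\mathbf 1[h(u)=h(v)],$$

which has mean zero. In its second moment, each product of four signs has mean $0$ or $1$, and each product of two indicators has mean at most $1/b$. Replace the entries of $\mathbf x,\mathbf w$ by their absolute values, and then drop the restrictions $u\ne v$. The sum factors, so the variance is at most

$$\frac1b\Big(\mathbb E\big[(\varsigma_1\cdot|\mathbf x|)^2(\varsigma_1\cdot|\mathbf w|)^2\big]\Big)^j\le\frac{3^j}b .$$

The same mean computation gives $\mathbb E\|\mathsf S(\mathbf x)\|_2^2\le1$ and $\mathbb E\|\mathsf S(\mathbf w)\|_2^2\le1$. Rounding preserves the mean and adds variance at most $4^{-\ell}/2+b\,16^{-\ell}/16\le1/b$.

Define $e_a(t)=\sum_{j=1}^r(z^j-\boldsymbol\phi_{i,a,j}\cdot\boldsymbol\psi_{a,j})t^j$. The coefficients of these polynomials are independent and centered. For complex $t$ with $|t|=1/2$,

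$$\mathbb E|e_a(t)|^2\le\sum_{j\ge1}\frac{3^j+1}{4^jb}=\frac{10}{3b}.$$

Let $\hat Y$ be the series in parentheses in (4). Since $(1-zt)Y_a=1-E_a$, the sum telescopes:

$$(1-zt)\hat Y=1-E_1\cdots E_D .$$

Also $E_a\equiv(1-zt)e_a\pmod{t^{r+1}}$. Therefore

$$f(z)-\hat s_i=\sum_{j=0}^rf_j\,[t^j]\Big((1-zt)^{D-1}\prod_{a=1}^De_a(t)\Big).$$

By independence, this has mean zero. Apply Cauchy's formula on $|t|=1/2$ and Minkowski's inequality. The $j$-th coefficient has root mean square at most $2^j(3/2)^{D-1}(10/(3b))^{D/2}\le\frac23\,2^j(8/b)^{D/2}$. Summing over $j$ proves the lemma. ∎

### B. Proof of Theorem 1

The recovery threshold follows from Section III-D and (2).

**(Accuracy)** If a function is holomorphic and bounded by one inside the ellipse with foci $\pm1$ and sum of semi-axes $\varrho$, its $j$-th Chebyshev coefficient has modulus at most $2\varrho^{-j}$ [25, Thm. 8.1]. Take $\varrho=e^{1/B}$. Inside this ellipse, $|\operatorname{Im}Bz|\le B\sinh(1/B)<\pi/2$, so $|s(Bz)|\le1$. Hence, on $[-1,1]$,

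$$|f(z)-s(Bz)|\le2Be^{-r/B}+(r+1)2^{-\ell}\le\epsilon/4+(r+1)2^{-\ell}.$$

Quantizing the samples and weights changes each coordinate of the gradient by at most $2B\sqrt d\,2^{-\ell}$. Let $\mathbf g^\circ=\frac1m\sum_ig(\boldsymbol\phi_i,\boldsymbol\psi)$, evaluated over the reals. Lemma 1 and the choice of $\ell$ give

$$\|\mathbb E\mathbf g^\circ-\nabla C(\mathbf w)\|_\infty\le\epsilon/2 .$$

Give a polynomial $\sum_ja_jz^j$ the norm $\sum_j|a_j|2^j$. The recurrence $T_{j+1}=2zT_j-T_{j-1}$ shows that the $j$-th Chebyshev polynomial has norm at most $5^j$. Thus $f$ has norm at most $3\cdot5^r$. By Lemma 1 and Minkowski's inequality over the samples,

$$\mathbb E\|\mathbf g^\circ-\mathbb E\mathbf g^\circ\|_2^2\le4\cdot25^r(8/b)^D\le4e^{-3r}\le\epsilon^3/128 .$$

Markov's inequality now gives $\|\mathbf g^\circ-\nabla C(\mathbf w)\|_\infty\le\epsilon$ with probability at least $1-\epsilon$. On this event $\|\mathbf g^\circ\|_\infty\le2$, so the integer vector $m2^{\ell(\Delta+1)}\mathbf g^\circ$ has entries in $(-p/2,p/2)$. Decoding therefore returns $\hat{\mathbf g}=\mathbf g^\circ$.

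**(Convergence)** Let $\mathbf w_\circ^{(t)}$ be the iterates of (5) with exact gradients. They depend only on the dataset and the earlier $\boldsymbol\zeta$'s, so they are independent of the sketches and their rounding.

Apply the gradient computation of iteration $t$ to $\mathbf w_\circ^{(t)}$. Its error exceeds $\epsilon$ with probability at most $\epsilon$. Otherwise, the fresh vector $\boldsymbol\zeta^{(t)}$ rounds the exact and decoded gradients differently with probability at most $d\epsilon/\tau$. If neither event occurs for any $t<J$, induction gives $\mathbf w^{(t)}=\mathbf w_\circ^{(t)}$ for all $t\le J$.

Consider a step from $\mathbf w$ to $\mathbf w'$ of the exact sequence. Its rounded gradient $\mathbf q$ satisfies $\|\mathbf q-\nabla C(\mathbf w)\|_2\le\tau\sqrt d$. Let $\mathbf w^*$ minimize $C$ on $\mathcal W$. Since $0\preceq\nabla^2C\preceq\mathbf I/4$,

$$C(\mathbf w')-C(\mathbf w^*)\le\langle\nabla C(\mathbf w),\mathbf w'-\mathbf w^*\rangle+\tfrac18\|\mathbf w'-\mathbf w\|_2^2 .$$

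The defining inequality of the projection gives

$$8\langle\mathbf q,\mathbf w'-\mathbf w^*\rangle\le\|\mathbf w-\mathbf w^*\|_2^2-\|\mathbf w'-\mathbf w^*\|_2^2-\|\mathbf w'-\mathbf w\|_2^2 .$$

Combining the two,

$$C(\mathbf w')-C(\mathbf w^*)\le\tfrac18\big(\|\mathbf w-\mathbf w^*\|_2^2-\|\mathbf w'-\mathbf w^*\|_2^2\big)+2B\tau\sqrt d .$$

Sum over the iterations and use convexity.

**(Privacy)** A uniform polynomial of degree less than $T$ takes independent uniform values at any $T$ points. Since $\prod_k(\alpha_j-\beta_k)\ne0$, the shares in (3) of any $T$ workers are uniform, conditionally on the encoded record and on everything sent earlier. Their entire view is therefore uniform for every dataset. ∎

### C. Proof of Theorem 2

We express backpropagation as a system of quadratic equations, estimate its solution by a bilinear sketch, and correct the estimate by a Newton series.

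In this appendix, $\|\cdot\|$ is the maximum norm or the induced operator norm. The letter $c$ denotes a constant that depends only on $(L,B,\sigma,\Psi)$ and may change between occurrences. We choose $P_0$ last.

**Step 1: Backpropagation as a circuit.** Let $\delta^l_v=\partial z^L/\partial z^l_v$. Define $\pi^L=1$ and $\pi^l_{v'}=\sum_v\pi^{l+1}_v|W^{l+1}_{vv'}|$. Then $\sum_v\pi^l_v\le B^{L-l}$. The chain rule gives $\delta^l_v=\pi^l_v\bar\delta^l_v$, where $\bar\delta^L=1$ and

$$\bar\delta^l_{v'}=\sigma'(z^l_{v'})\sum_v\frac{\pi^{l+1}_vW^{l+1}_{vv'}}{\pi^l_{v'}}\,\bar\delta^{l+1}_v .$$

Here $0/0=0$. The coefficients in this sum have $\ell_1$ norm at most one. With $h^0=\mathbf x$, the derivative of a sample's loss with respect to the weight from $v'$ to $v$ in layer $l$ is

$$\pi^l_v\,\big(\Psi'(z^L)-y\big)\,\bar\delta^l_v\,h^{l-1}_{v'} . \tag{6}$$

Write each product in the recurrence as $ab=(\frac{a+b}2)^2-(\frac{a-b}2)^2$. Then $\Psi'(z^L)$ and all the $\bar\delta^l_v$ and $h^l_v$ are node values of an acyclic circuit. It has $n'=O(n)$ nodes, $O(S)$ weights, and at most $4L$ nodes on any path.

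Node $v$ of this circuit outputs $h_v=\sigma_v(z_v)$, where $\sigma_v\in\{\sigma,\sigma',\Psi',1,z,z^2\}$. An input node $v\in V_1$ has $z_v=\mathbf w_v\cdot\mathbf x$ with $\|\mathbf w_v\|_2\le B$. Every other node has $z_v=\sum_{v'}W_{vv'}h_{v'}$ with $\sum_{v'}|W_{vv'}|\le2B$. The graph is public, and the master can compute the weights without the dataset.

For $v\in V_1$, put $\theta_v(\mathbf x)=\frac2\pi\arcsin(\mathbf w_v\cdot\mathbf x/B)$, so that $z_v=B\sin(\pi\theta_v/2)$. We regard the circuit as a function of a free variable $\boldsymbol\theta$ in the cube $[-1,1]^{V_1}$.

**Step 2: Rational and polynomial approximation.**

**Lemma 2.** *There are $c_0$ and $\kappa\ge1$, depending only on $(L,B,\sigma,\Psi)$, with the following property. For each $\epsilon_0\le1/2$ there are $Q\le c_0\ln(1/\epsilon_0)$ and complex numbers $a_q,c_{vq}$, $q\in[Q]$, that do not depend on the weights and satisfy $|a_q|\le c_0$ and $\sum_q|c_{vq}|\le c_0$. Put $u_{vq}=1/(a_q-z_v)$. For all admissible weights:*

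*(i) On the cube, $|u_{vq}|\le c_0$ and $|h_v-\sum_qc_{vq}u_{vq}|\le\epsilon_0$.*

*(ii) Let $f$ be a polynomial with $|f(\mathbf u)|\le M$ whenever $\|\mathbf u\|\le c_0$. For every $k$ there is a polynomial $F(\boldsymbol\theta)$ of degree at most $k$ such that, on the cube,*

$$|F|\le c_0M,\qquad|F(\boldsymbol\theta)-f(\mathbf u(\boldsymbol\theta))|\le c_0M2^{-k/\kappa}.$$

*If $\sigma$ and $\Psi$ are entire, one can take $\kappa=1$.*

*Proof.* By induction on the depth, $|z_v|\le Z$ on the cube for some constant $Z$. Let $a(\zeta)=Z(\zeta+\zeta^{-1})/2$, and let $\mathcal E(\varrho)$ be the filled ellipse bounded by $\{a(\zeta):|\zeta|=\varrho\}$. Choose $\varrho>1$ so that all activations are holomorphic near $\mathcal E(\varrho^3)$.

The activations are Lipschitz on $\mathcal E(\varrho)$, which contains a neighborhood of $[-Z,Z]$. Perturb every coordinate of a point of the cube by a complex number of modulus less than a small $\rho$. By induction on the depth, using the $\ell_1$ bounds, every $z_v$ moves by at most $c\rho$. Let $\Omega\subset\mathbb C$ be the open $\rho$-neighborhood of $[-1,1]$. For a small constant $\rho$, each $z_v$ is then holomorphic on $\Omega^{V_1}$, with values in $\mathcal E(\varrho)$.

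In the entire case, take $\Omega$ to be the open disk of radius two instead. All the $z_v$ are bounded by a constant on $\Omega^{V_1}$. Choose $\varrho$ large enough that their values lie in $\mathcal E(\varrho)$.

For $z\in[-Z,Z]$, Cauchy's formula expresses $\sigma_v(z)$ as the mean over $|\zeta|=\varrho^2$ of

$$\frac{\zeta a'(\zeta)\,\sigma_v(a(\zeta))}{a(\zeta)-z}.$$

This function is holomorphic and bounded by $c$ on $\varrho\le|\zeta|\le\varrho^3$. Its $j$-th Fourier coefficient on the middle circle is therefore at most $c\varrho^{-|j|}$. Averaging over the points $\zeta_q=\varrho^2e^{2\pi\mathrm iq/Q}$ retains only the coefficients with $Q\mid j$, so it has error at most $2c/(\varrho^Q-1)$.

Set $a_q=a(\zeta_q)$ and $c_{vq}=\zeta_qa'(\zeta_q)\sigma_v(a_q)/Q$. The $a_q$ stay a constant distance from $\mathcal E(\varrho)$, so $|u_{vq}|\le c_0$ on all of $\Omega^{V_1}$. This proves (i).

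Let $\varphi$ map the unit disk conformally onto $\Omega$, with $\varphi(0)=0$ and $\varphi(t_0)=1$ for some $t_0\in(0,1)$. For $\boldsymbol\theta$ in the cube, $\varphi(t)\boldsymbol\theta\in\Omega^{V_1}$. Expand

$$f\big(\mathbf u(\varphi(t)\boldsymbol\theta)\big)=\sum_{j\ge0}F_j(\boldsymbol\theta)\,t^j . \tag{7}$$

Since $\varphi(0)=0$, each $F_j$ is a polynomial of degree at most $j$. Cauchy's estimate gives $|F_j|\le M$ on the cube. Thus $F=\sum_{j\le k}t_0^jF_j$ is bounded by $M/(1-t_0)$ and has error at most $Mt_0^{k+1}/(1-t_0)$.

Take $\kappa=\max\{1,1/\log_2(1/t_0)\}$. In the entire case $\varphi(t)=2t$ and $t_0=1/2$, so $\kappa=1$. ∎

**Step 3: A bilinear sketch.**

**Lemma 3.** *Let $k,\lambda$ be positive integers and $R=144^k\lambda$. There are jointly random vectors $\boldsymbol\phi(\mathbf x)\in\{0,1\}^{R2^k}$ and $\boldsymbol\psi_F\in\mathbb C^{R2^k}$, for polynomials $F$ of degree at most $k$, with the following properties. The first does not depend on $F$ or the weights, and the second does not depend on $\mathbf x$. For fixed $\mathbf x$, weights and $F$, with probability at least $1-4e^{-\lambda}$,*

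$$|\boldsymbol\phi(\mathbf x)\cdot\boldsymbol\psi_F-F(\boldsymbol\theta(\mathbf x))|\le2^{1-k}\max_{\rm cube}|F| .$$

*Proof.* Form the unit vectors

$$\hat{\mathbf x}=\Big(\mathbf x,\sqrt{1-\|\mathbf x\|_2^2},\,0\Big),\qquad\hat{\mathbf w}_v=\Big(\mathbf w_v/B,\,0,\sqrt{1-\|\mathbf w_v\|_2^2/B^2}\Big).$$

Draw independent standard Gaussian vectors $\mathbf g_1,\dots,\mathbf g_k$. Put $e_i=\operatorname{sgn}(\mathbf g_i\cdot\hat{\mathbf x})$ and $\mathbf b_i=(\operatorname{sgn}(\mathbf g_i\cdot\hat{\mathbf w}_v))_{v\in V_1}$. A random hyperplane separates two unit vectors with probability equal to their angle divided by $\pi$. Hence the vectors $e_i\mathbf b_i$ are independent and identically distributed, with mean $\boldsymbol\theta(\mathbf x)$.

Let $\mathbf m_j=\frac1j\sum_{i\le j}e_i\mathbf b_i$, which lies in the cube. Expand a monomial of degree $o$ in $\mathbf m_j$, and group the terms by which of the $o$ indices coincide. A partition into $o'$ blocks contributes $j^{-o}j(j-1)\cdots(j-o'+1)$ times an expectation that does not depend on $j$. It follows that $\mathbb EF(\mathbf m_j)$ is a polynomial in $1/j$ of degree less than $k$, with constant term $F(\boldsymbol\theta(\mathbf x))$.

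Lagrange extrapolation to zero gives

$$F(\boldsymbol\theta(\mathbf x))=\mathbb E\sum_{j=1}^k\gamma_jF(\mathbf m_j),\qquad\gamma_j=\frac{(-1)^{k-j}j^k}{j!\,(k-j)!},\qquad\sum_j|\gamma_j|\le\frac{(2k)^k}{k!}\le6^k .$$

The sum $\sum_j\gamma_jF(\mathbf m_j)$ depends on $\mathbf x$ only through $(e_1,\dots,e_k)$. It is therefore the inner product of the indicator vector of this sign pattern with a table of $2^k$ values that does not involve $\mathbf x$.

Concatenate $R$ independent copies and divide the tables by $R$. Apply Hoeffding's inequality to the real and imaginary parts. With probability at least $1-4e^{-\lambda}$, the error is at most $2\cdot6^k\sqrt{\lambda/R}\,\max|F|=2^{1-k}\max|F|$. ∎

**Step 4: A Newton series.** For a quadratic map $\mathcal R$, write

$$\mathcal R(\tilde{\mathbf u}+\boldsymbol\xi)=\mathcal R(\tilde{\mathbf u})+\mathcal R'(\tilde{\mathbf u})\boldsymbol\xi-\mathcal B(\boldsymbol\xi,\boldsymbol\xi),$$

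where $\mathcal B$ is bilinear. Given a matrix $\mathbf M$, put $\mathbf E=\mathbf I-\mathbf M\mathcal R'(\tilde{\mathbf u})$ and $\mathcal N=\mathbf M\mathcal B$. Define

$$\boldsymbol\xi_1=-\mathbf M\mathcal R(\tilde{\mathbf u}),\qquad\boldsymbol\xi_j=\mathbf E\boldsymbol\xi_{j-1}+\sum_{i=1}^{j-1}\mathcal N(\boldsymbol\xi_i,\boldsymbol\xi_{j-i})\quad(j\ge2). \tag{8}$$

**Lemma 4.** *Suppose that $\|\mathcal N(\boldsymbol\xi,\boldsymbol\xi')\|\le\omega\|\boldsymbol\xi\|\|\boldsymbol\xi'\|$ with $\omega\ge1$. Suppose also that $\|\boldsymbol\xi_1\|$, $\|\mathbf E\|$ and $\|\mathbf u-\tilde{\mathbf u}\|$ are at most $\nu\le1/(16\omega)$. Then*

$$\Big\|\tilde{\mathbf u}+\sum_{j=1}^D\boldsymbol\xi_j-\mathbf u\Big\|\le(8\omega\nu)^{D+1}+2\|\mathbf M\mathcal R(\mathbf u)\| .$$

*Proof.* Let $C_j\le4^j$ be the Catalan numbers. Their recurrence and (8) give, by induction,

$$\|\boldsymbol\xi_j\|\le C_{j-1}(2\omega)^{j-1}\nu^j\le\nu(8\omega\nu)^{j-1}.$$

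Hence $\boldsymbol\xi=\sum_j\boldsymbol\xi_j$ converges absolutely and $\|\boldsymbol\xi\|\le2\nu$. The tail after $D$ terms is at most $(8\omega\nu)^{D+1}$. Summing (8) gives

$$\boldsymbol\xi=\boldsymbol\xi_1+\mathbf E\boldsymbol\xi+\mathcal N(\boldsymbol\xi,\boldsymbol\xi).$$

The vector $\boldsymbol\xi^*=\mathbf u-\tilde{\mathbf u}$ satisfies the same equation with $\mathbf M\mathcal R(\mathbf u)$ added on the right. Subtracting,

$$\|\boldsymbol\xi^*-\boldsymbol\xi\|\le(\nu+3\omega\nu)\|\boldsymbol\xi^*-\boldsymbol\xi\|+\|\mathbf M\mathcal R(\mathbf u)\|.$$

Since $\nu+3\omega\nu\le1/4$, the claim follows. ∎

**Step 5: The protocols.** Choose $\epsilon_0=\epsilon/P$, take $Q$ from Lemma 2, and set

$$k=\Big\lfloor\frac{\log_2P}{20}\Big\rfloor,\quad\lambda=\Big\lceil\ln\frac{8m(n'Q)^2}\epsilon\Big\rceil,\quad D=\lceil40\kappa\Theta\rceil,\quad\ell=\Big\lceil\log_2\frac{n'dP}{\epsilon_0}\Big\rceil .$$

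With $\Lambda=\ln(mndP/\epsilon)$, both $Q$ and $\lambda$ are at most $c\Lambda$. Also $k^4288^k\le c\,2^{10k}\le c\sqrt P$. For large $P_0$, therefore,

$$Q^2k^4R2^k\le c\Lambda^3\sqrt P\le P. \tag{9}$$

Round the samples, the circuit weights and the constants $a_q,c_{vq}$ toward zero to multiples of $2^{-\ell}$, treating real and imaginary parts separately. The following maps are defined with the rounded values.

Let $\mathbf W$ be the weight matrix, with zero rows at the input nodes, and let $(\mathbf H\boldsymbol\xi)_v=\sum_qc_{vq}\xi_{vq}$. Put $z^{\rm in}_v=\mathbf w_v\cdot\mathbf x$ on $V_1$ and $z^{\rm in}_v=0$ elsewhere. Define

$$\mathcal R(\boldsymbol\xi)_{vq}=\xi_{vq}\big(a_q-z^{\rm in}_v-(\mathbf W\mathbf H\boldsymbol\xi)_v\big)-1,\qquad\mathcal B(\boldsymbol\xi,\boldsymbol\xi')_{vq}=\xi_{vq}(\mathbf W\mathbf H\boldsymbol\xi')_v .$$

Let $\mathbf u$ be the vector of Lemma 2 for the unrounded circuit at the given sample. Lemma 2(i) and the choice of $\ell$ give $\|\mathcal R(\mathbf u)\|\le c\epsilon_0$.

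Define the matrix $\mathbf A(\mathbf u)$ by $(\mathbf A(\mathbf u)\boldsymbol\xi)_{vq}=u_{vq}^2(\mathbf W\mathbf H\boldsymbol\xi)_v$. The bound on path lengths gives $\mathbf A(\mathbf u)^{4L}=0$. Thus $\mathbf G(\mathbf u)=\sum_{j<4L}\mathbf A(\mathbf u)^j$ is the inverse of $\mathbf I-\mathbf A(\mathbf u)$, and its norm is at most $c$. Differentiating $\mathcal R$ gives

$$\operatorname{diag}(\mathbf u)\,\mathcal R'(\mathbf u)=\mathbf I-\mathbf A(\mathbf u)+\operatorname{diag}(\mathcal R(\mathbf u)).$$

Consequently,

$$\|\mathbf I-\mathbf G(\mathbf u)\operatorname{diag}(\mathbf u)\,\mathcal R'(\mathbf u)\|\le c\epsilon_0. \tag{10}$$

A sample record consists of the rounded sample, its label and $\boldsymbol\phi(\mathbf x)$. The model record contains the rounded circuit weights. It also contains, for each coordinate $u_{vq}$, the rounded table $\boldsymbol\psi_F$ of the polynomial supplied by Lemma 2(ii). Let $\tilde{\mathbf u}$ be the vector of the resulting inner products. The two protocols differ in their estimate $\tilde{\mathbf G}$ of $\mathbf G(\mathbf u)$.

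- In (a), $\tilde{\mathbf G}=\mathbf G(\tilde{\mathbf u})$.
- In (b), the model record also contains a table for every entry of $\mathbf G(\mathbf u)$, and $\tilde{\mathbf G}$ is the matrix of the corresponding inner products.

Use $\mathbf M=\tilde{\mathbf G}\operatorname{diag}(\tilde{\mathbf u})$ in (8), and estimate the node values by

$$\hat{\mathbf h}=\operatorname{Re}\,\mathbf H\Big(\tilde{\mathbf u}+\sum_{j\le D}\boldsymbol\xi_j\Big).$$

Substitute these estimates into (6), omitting the factor $\pi_v^l$. With complex numbers stored as pairs, this defines a public polynomial map $g$ of the two records. Encode, evaluate and decode it as in Section III. The master restores the factors $\pi^l_v$ afterwards.

**(Accuracy)** There are at most $2m(n'Q)^2$ inner products. By a union bound, all of them satisfy Lemma 3, before the tables are rounded, with probability at least $1-\epsilon$. Assume that this holds, and put $\nu_0=2^{-k/\kappa}\ge\epsilon_0$. Rounding the tables changes $\tilde{\mathbf u}$, and the sketched matrix in (b), by at most $2n'QR2^{-\ell}\le2\epsilon_0$ in norm. Lemmas 2 and 3 therefore give $\|\tilde{\mathbf u}-\mathbf u\|\le c\nu_0$.

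We also have $\|\tilde{\mathbf G}-\mathbf G(\mathbf u)\|\le c\nu_0$. In (a), this follows from $\|\mathbf A(\tilde{\mathbf u})-\mathbf A(\mathbf u)\|\le c\nu_0$. In (b), let $\bar{\mathbf A}$ have entries $c_0^2|W_{vv'}||c_{v'q'}|$, and put $\boldsymbol\Gamma=\sum_{j<4L}\bar{\mathbf A}^j$. Whenever $\|\mathbf u\|\le c_0$, each entry of $\mathbf G(\mathbf u)$ is bounded by the corresponding entry of $\boldsymbol\Gamma$. Use that entry as $M$ in Lemma 2(ii). The error before rounding is then at most $c\nu_0\boldsymbol\Gamma$ entrywise, and $\|\boldsymbol\Gamma\|\le c$.

These bounds and (10) verify the norm conditions of Lemma 4 with $\omega\le c$ and $\nu\le c\nu_0$. For large $P_0$,

$$8\omega\nu\le cP^{-1/(20\kappa)}\le P^{-1/(40\kappa)}\le1/2.$$

Thus Lemma 4 applies, and $(8\omega\nu)^{D+1}\le P^{-\Theta}=\epsilon_0$. Every node value is estimated within $c\epsilon_0$. All factors in (6) are bounded by $c$, so the gradient error is at most $c\epsilon/P\le\epsilon$.

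**(Recovery threshold)** We count degrees in the entries of the records. The degrees of $\tilde{\mathbf u}$, $\mathcal R'(\tilde{\mathbf u})$ and $\mathcal R(\tilde{\mathbf u})$ are at most $2$, $3$ and $5$. The degree of $\mathbf M$ is at most $\mu$, where $\mu=20L-3$ in (a) and $\mu=4$ in (b).

Hence $\boldsymbol\xi_1$, $\mathbf E$ and the coefficients of $\mathcal N$ have degrees at most $\mu+5$, $\mu+3$ and $\mu+1$. Induction in (8) gives

$$\deg\boldsymbol\xi_j\le(2\mu+6)j-(\mu+1).$$

So $g$ has degree at most $\Delta=3(2\mu+6)D$. This equals $120LD$ in (a) and $42D$ in (b).

Treating $a_q$ and $c_{vq}$ as variables leaves the degree $O(\Delta)$. The values of $g$ are therefore multiples of $2^{-O(\ell\Delta)}$. On the event above they are at most $c\le P$ in modulus. A prime with $O(\ell\Delta+\log(mN))$ bits makes decoding exact.

**(Privacy)** The argument of Appendix B applies to arbitrary records.

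**(Costs)** By (9), the records have the stated lengths. The inner products cost $O(S+nP)$ operations per row in (a), and $O(S+n^2P)$ in (b). Evaluating (8) takes $O(D)$ applications of $\mathbf M$ and $\mathbf W\mathbf H$, and $O(D^2)$ entrywise vector products. An application of $\mathbf M$ costs $O(L(S+nQ))$ in (a) and $O(n^2Q^2)$ in (b). This gives the entries of Table I.

The master fills the tables by evaluating (7) at $kR2^k$ points. At each point it runs the circuit on power series modulo $t^{k+1}$, using $O(k^3QS)$ operations. In (b) it also inverts $\mathbf I-\mathbf A$ by forward substitution, using $O(k^2Q^2nS)$ operations. By (9), the totals are $O(SP)$ and $O(nSP)$. Computing the $Rk$ signs of a sample or an input weight vector costs $O(dP)$. ∎

### D. Proof of Theorem 3

We construct many datasets that an accurate protocol must distinguish, and then count the functions that the workers can produce. Let $k$ be the largest odd integer with $70^{-k}/5\ge\epsilon$. If $c$ is large, this integer is positive and $k=\Omega(\log(1/\epsilon))=\Omega(c\log U)$.

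**(Hard datasets)** Let $\chi$ assign a sign $\chi_I$ to every $k$-subset $I\subset[2k]$. For each $I$ and each $\mathbf e\in\{\pm1\}^I$, include a sample with label zero and coordinates

$$x_0=\frac{\chi_I}{\sqrt2}\prod_{i\in I}e_i,\qquad x_i=\frac{e_i}{\sqrt{2k}}\quad(i\in I).$$

All other coordinates are zero. These are $m_0\le8^k\le\epsilon^{-1/2}$ unit vectors, supported on $2k+1\le d$ coordinates. Take $\lfloor m/m_0\rfloor$ copies, and complete the dataset with zero vectors.

For $\mathbf b\in\{\pm1\}^{2k}$, let $\mathbf w(\mathbf b)$ be the unit vector with $w_i=b_i/\sqrt{2k}$ for $i\in[2k]$. Coordinate $0$ of the gradient at $\mathbf w(\mathbf b)$ equals

$$\gamma\sum_I\chi_I\prod_{i\in I}b_i,\qquad\gamma=\frac{\lfloor m/m_0\rfloor}{\sqrt2\,m}\cdot\frac{k!}{k^k}\,s[z_0,\dots,z_k], \tag{11}$$

where $s[z_0,\dots,z_k]$ is the divided difference at the points $z_j=(2j-k)/(2k)$.

We use the expansion $s(z)=\frac12+\sum_{o\text{ odd}}(z-\mathrm i\pi o)^{-1}$, summed symmetrically. The divided difference of $(z-a)^{-1}$ is $(-1)^k/\prod_j(z_j-a)$. Since $k$ is odd, the points come in pairs $\pm z_j$, and

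$$\prod_j(z_j-\mathrm i\pi o)=(-1)^{(k+1)/2}\prod_{z_j>0}(\pi^2o^2+z_j^2).$$

All the terms therefore have the same sign. Those with $o=\pm1$ give $|s[z_0,\dots,z_k]|\ge2\cdot3.2^{-(k+1)}$. Using $k!\ge(k/e)^k$ and $\lfloor m/m_0\rfloor/m\ge8^{-k}/2$, we obtain

$$|\gamma|>70^{-k}/5\ge\epsilon .$$

Any function within $\epsilon$ of (11) at every $\mathbf b$ thus determines $\chi$, through the signs of its Fourier coefficients.

**(Degree bound)** This step is the standard argument behind the bound for multiplicative secret sharing [6]. Fix the seed and the dataset, and let $\Phi(\boldsymbol\psi)$ be the sum of the replies. Split the workers into $g=\lceil N/T\rceil$ groups of size at most $T$.

Take any $\boldsymbol\xi_1,\dots,\boldsymbol\xi_g\in\mathbb F_p^U$. By privacy, there is a $\boldsymbol\rho_i$ with $\mathbf E_j\boldsymbol\xi_i+\mathbf F_j\boldsymbol\rho_i=\mathbf 0$ for every worker $j$ in group $i$. A finite difference in the direction $(\boldsymbol\xi_i,\boldsymbol\rho_i)$ annihilates the replies of that group. Hence all differences of $\Phi$ of order $g$ vanish.

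By Newton's formula, $\Phi$ is determined by its differences at $\mathbf 0$ of order less than $g$ in the coordinate directions. Their number is

$$M\le(U+1)^{g-1}. \tag{12}$$

For a coordinatewise protocol, $\boldsymbol\psi(\mathbf w(\mathbf b))=\boldsymbol\psi_0+\sum_{i:b_i=-1}\boldsymbol\xi_i$ for some vectors $\boldsymbol\psi_0,\boldsymbol\xi_1,\dots,\boldsymbol\xi_{2k}$. The values of $\Phi$ at these points are determined by

$$M\le\sum_{j<g}\binom{2k}j \tag{13}$$

differences. In either case, given the seed, at most $MU^2$ bits determine the outputs at all the points $\mathbf w(\mathbf b)$.

**(Counting)** Run the protocol with $40k$ independent seeds, and take the median of coordinate $0$ of the outputs. Each run is accurate with probability at least $2/3$. By Hoeffding's inequality and a union bound, the median is accurate at every $\mathbf b$ with probability at least $1-4^ke^{-40k/18}\ge1/2$.

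Some fixed choice of seeds therefore succeeds for at least half of all the assignments $\chi$. Each of these is determined by $40kMU^2$ bits, so

$$40kMU^2\ge\binom{2k}k-1 .$$

For large $c$, this forces $M\ge2^k$. Then (12) gives $g-1\ge k/\log_2(U+1)$. In the coordinatewise case, (13) gives $g-1>k/5$, because $\sum_{j\le k/5}\binom{2k}j\le2^{2kH(0.1)}<2^k$, where $H$ is the binary entropy. Since $N>T(g-1)$, both bounds follow. ∎
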